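# Probabilities of causation: Which composition-closed classes of tame continuous mechanisms make them learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation can be estimated from experiments when the causal mechanisms are monotone, and also when they are linear. This paper proves a converse. We consider any class of continuous, tame (o-minimal) mechanisms on real variables that is closed under composition and contains the constants, projections, translations, and some mechanism depending on two arguments. Mediators are unobserved, and disturbances are additive and may be dependent. We show that the probability that a single cause is necessary and sufficient for exceeding an outcome threshold can be estimated at a polynomial rate in every network over the class if and only if all the mechanisms are nondecreasing or all are affine. When several causes change together, the only possibilities are linear, Noisy-MAX and Noisy-MIN classes. For the joint distribution of two potential outcomes, they are linear, max-plus and min-plus classes. In the listed cases the rate $n^{-1/2}$ is attainable. In every other case some fixed query admits no polynomial rate, even with known equations and adaptive experiments. For piecewise affine mechanisms, the same lists characterize exact identifiability.

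## 1 Introduction

An experiment shows each subject under one treatment, whereas a probability of causation compares the same subject under two. Pearl (1999) and Tian and Pearl (2000) showed that data generally yield only bounds on such probabilities, and that the bounds collapse under monotonicity. Monotonicity is often doubtful, so Pearl also asked what other knowledge of the mechanisms could replace it. His Section 5 treats known equations with unknown, possibly dependent disturbances, and finds identification for Noisy-OR, Noisy-AND and exclusive-OR gates.

Later work has supplied further identifying conditions for discrete and continuous variables [Kawakami *et al.*, 2024; Hashimoto *et al.*, 2026], and a test of whether a given finite support restriction identifies the joint distribution of potential outcomes [Koch and Imai, 2026]. The present paper seeks the complete list of assumptions that work.

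To make this a definite problem, we isolate the features that make monotonicity usable. It restricts each individual's mechanisms, and leaves their distribution in the population free. It is unaffected by holding a variable fixed or changing the origin of a scale. Most importantly, it survives composition, so it can be asserted without knowing how many unobserved stages separate cause from effect. We call assumptions with these features *modular*.

We classify modular assumptions on continuous tame mechanisms, with at least one mechanism depending on two arguments. Tameness allows polynomials, exponentials, logistic links, maxima and absolute values, and excludes endless oscillation. A query is *learnable* if $n$ experiments estimate it with error $O(n^{-\alpha})$ for some $\alpha>0$, uniformly over smooth, possibly dependent disturbances. Table 1 gives the result.

| Query | Learnable in every network if and only if the class is |
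|---|---|
| $P(Y_x>t,\ Y_{x'}\le t)$, one cause changed | monotone or linear |
| $P(Y_x>t,\ Y_{x'}\le t)$, any causes changed | linear, Noisy-MAX or Noisy-MIN |
| $P(Y_x>t,\ Y_{x'}\le t')$ | linear, max-plus or min-plus |

Table 1: Classification of modular classes of continuous tame mechanisms.

That the listed assumptions suffice is known or elementary. The contribution is their necessity. In this setting, an investigator who gives up monotonicity and will not accept linearity needs information of another kind, such as measured mediators or restrictions on the distribution of the disturbances.

Section 2 gives the definitions and relates them to earlier work. Section 3 proves the classification, and Section 4 illustrates it. Two technical lemmas are proved in the Appendix.

## 2 Structural Models and Modular Assumptions

### 2.1 Definitions: Mechanisms, networks and queries

Fix an o-minimal expansion of the real field that admits $C^\infty$ cell decomposition, and call its definable sets and functions *tame*. One example is the structure generated by the exponential and the restricted analytic functions [van den Dries and Miller, 1994]. We use the following standard facts [van den Dries, 1998].

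1. Sets and functions defined from tame ones by first-order formulas are tame. This covers compositions, derivatives, limits and suprema.
2. Given finitely many tame sets and functions, $\mathbb R^m$ splits into finitely many connected cells, compatible with the sets, on which the functions are smooth. The cells lie over cells of $\mathbb R^{m-1}$, as graphs of smooth tame functions or as the bands these graphs cut out. In particular, a countable tame set is finite. A tame function of one variable is piecewise smooth and piecewise monotone, and has one-sided limits in $[-\infty,\infty]$.
3. Dimension does not increase under closure or tame maps. If all fibers of a tame surjection have dimension $j$, its domain has dimension $j$ more than its range. A tame subset of $\mathbb R^m$ with empty interior has dimension below $m$ and is nowhere dense and null. One of dimension at most $m-2$ cannot disconnect a ball.

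**Definition 1** (*Modular class*)
*A modular class $\mathcal C$ is a set of continuous tame functions $\mathbb R^k\to\mathbb R$, $k\ge1$, called mechanisms, such that*

(i) *$\mathcal C$ contains the constants, the coordinate projections and the translations $x\mapsto x+c$;*

(ii) *$\mathcal C$ is closed under composition;*

(iii) *some member of $\mathcal C$ depends on at least two of its arguments.*

Any collection of continuous tame functions satisfying (iii) generates such a class. We will often fix some arguments of a mechanism and translate a point of its graph to the origin. Both operations stay within $\mathcal C$.

**Definition 2** (*Network*)
*A network over $\mathcal C$ is a finite acyclic structural model with causes $X=(X_1,\dots,X_k)$ and equations*

$$v_i=g_i(pa_i)+u_i,\qquad g_i\in\mathcal C,$$

*in which any disturbance $u_i$ may be omitted. The last variable is the outcome $Y$. Intermediate variables are unobserved.*

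We write $Y_x(u)=f(x,u)$ for the response to $do(X=x)$, where $u\in\mathbb R^d$ collects the disturbances. For each $u$, the function $f(\cdot,u)$ belongs to $\mathcal C$.

**Definition 3** (*Queries*)
*A graded query is a probability*

$$Q=P(Y_x>t,\ Y_{x'}\le t'). \tag{1}$$

*It is compound if $t=t'$. It is simple if, in addition, $x$ and $x'$ differ in one coordinate.*

For $t=t'$, $Q$ is the probability of necessity and sufficiency (PNS) for the event $Y>t$.

**Definition 4** (*Identifiability and learnability*)
*A query is identifiable in a network if any two distributions of $U$ that agree on the law of every $Y_x$ agree on $Q$.*

*Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Let $\mathcal P_s$ consist of the probability densities $(1+q)\varphi$ with $q$ smooth and all its derivatives of orders $0,\dots,s$ bounded by $1/2$. An experiment selects $x$, possibly using earlier results, and observes $Y_x$ on a fresh subject. The query is learnable if, for some $s$ and some $\alpha>0$, there are estimators based on $n$ experiments with*

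$$\sup_{p\in\mathcal P_s}E_p|\hat Q_n-Q(p)|=O(n^{-\alpha}).$$

Learnability is deliberately a weak demand. The estimator knows the network, the population is close to Gaussian, and $s$, $\alpha$ and the constant may depend on the network and the query.

Under exogeneity, the probabilities of necessity and of sufficiency are $PN=Q/P(Y_x>t)$ and $PS=Q/P(Y_{x'}\le t)$. The denominators are estimable at rate $n^{-1/2}$ and, when nonzero, are bounded away from zero on $\mathcal P_s$. Hence PN and PS, when defined, are learnable exactly when PNS is. Nonexperimental data cannot remove our lower bounds, since in the exogenous case they are experiments with a random setting.

### 2.2 Examples

Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum. A modular class is called

- *monotone* if every member is nondecreasing in each argument;
- *linear* if every member is affine;
- *Noisy-MAX* if every member satisfies $g(x\vee x')=g(x)\vee g(x')$;
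- *max-plus* if every member has the form $\max\big(c,\max_{i\in I}(x_i+a_i)\big)$, where $c=-\infty$ or $I=\emptyset$ is allowed, but not both.

*Noisy-MIN* and *min-plus* classes are defined dually. The Noisy-MAX identity says that $g(x)=\max_i g_i(x_i)$ for nondecreasing $g_i$ with values in $[-\infty,\infty)$. This is the graded form of the Noisy-OR gate [Díez, 1993]. Max-plus networks are the logarithmic form of max-linear models [Gissibl and Klüppelberg, 2018].

### 2.3 Relation to local invertibility

Pearl's local invertibility asks whether a linear system determines the distribution of response functions. Koch and Imai (2026) give a necessary and sufficient matrix condition for finite support restrictions. These criteria examine one finite model at a time. We examine all networks over a class of real functions and obtain explicit functional forms. The study of classes closed under composition goes back to Post (1941).

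### 2.4 Relation to rank preservation

Our monotonicity concerns the treatment, as in Manski (1997). A different assumption makes the outcome monotone in a scalar disturbance, so that response curves of different subjects do not cross [Matzkin, 2003; Kawakami *et al.*, 2024]. That assumption relates individuals to each other, and can fail when two populations that satisfy it are pooled. Like independence of disturbances, it lies outside our classification.

### 2.5 Relation to random coefficients and tomography

Identification in linear models with random coefficients rests on the theorem of Cramér and Wold (1936), and estimation is studied by Beran and Hall (1992) and Hoderlein *et al.* (2010). Gaillac and Gautier (2019, 2021) treat regressors with limited variation, where identification can persist although the inverse problem is severely ill-posed. Escanciano (2020) shows that distribution functions of heterogeneity often have no regular root-$n$ estimator.

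Our lower bounds borrow two ideas. One is the two-point method of Le Cam [Tsybakov, 2009]. The other is that integrals over a family of surfaces are insensitive to oscillations in directions normal to none of them [Quinto, 1993]. Our task is to show that composition produces such directions, and that they affect a probability of causation, in every class missing from Table 1.

## 3 Probabilities of Causation: Conditions of Learnability

### 3.1 Sufficient conditions and basic obstructions

**Lemma 1** *For the classes in each row of Table 1, the queries of that row are identifiable in every network. They can be estimated with error $O(n^{-1/2})$, uniformly over all distributions of $U$.*

**Proof of Lemma 1**
In each case $Q$ is a Lipschitz function of at most two experimental probabilities. For a simple query in a monotone class,

$$Q=\max\{0,\ P(Y_x>t)-P(Y_{x'}>t)\}.$$

For a compound query in a Noisy-MAX class,

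$$Q=P(Y_{x'}\le t)-P(Y_{x\vee x'}\le t).$$

For a graded query in a max-plus class, put $\bar t=t\wedge t'$ and $\bar x_i=\bar t+\max(x_i-t,\ x'_i-t')$. Then

$$Q=P(Y_{x'}\le t')-P(Y_{\bar x}\le\bar t).$$

The two minimum cases are dual. In a linear network, $Y_{x'}-Y_x$ is a known constant $\Delta$, so $Q=P(t<Y_x\le t'-\Delta)$. □

We turn to obstructions. Given $x,x'$ and a point $u^*$, the *query through $u^*$* is (1) with $t=f(x,u^*)$ and $t'=f(x',u^*)$. We write $N(x)=\nabla_uf(x,u^*)$.

**Definition 5** (*Hidden direction*)
*A vector $\zeta$ is hidden at $u^*$ if, for every $r\ge1$ and every smooth real $\psi$ with $\nabla\psi(u^*)=\zeta$, there is a ball $B$ about $u^*$ such that for all $a\in C_c^\infty(B)$,*

$$\sup_{x,H}\Big|\int H(f(x,u))\,a(u)\,e^{i\lambda\psi(u)}du\Big|=O(\lambda^{-r})\qquad(\lambda\to\infty). \tag{2}$$

*Here $H$ ranges over continuous functions with $|H|\le1$.*

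To verify (2) for smooth $f(x,\cdot)$, it suffices to find vector fields $V=V_x$ on $B$ with

$$Vf(x,\cdot)=0,\qquad V\psi=1, \tag{3}$$

whose derivatives up to order $r$ are bounded uniformly in $x$. Indeed, $V[H(f)e^{i\lambda\psi}]=i\lambda H(f)e^{i\lambda\psi}$ for smooth $H$, and $r$ integrations by parts give (2). Continuous $H$ follow by approximation.

**Lemma 2** *Suppose $f(x,\cdot)$ and $f(x',\cdot)$ are smooth near $u^*$, with independent gradients. If $\alpha N(x)+\beta N(x')$ is hidden at $u^*$ for some $\alpha\beta\ne0$, then the query through $u^*$ is not learnable.*

**Proof of Lemma 2**
Fix $s$ and $r\ge3$. Extend $y_1=f(x,u)-t$ and $y_2=t'-f(x',u)$ to local coordinates $y$ centered at $u^*$, and set $\psi=\alpha y_1-\beta y_2$. Choose $a$ so that $a\,du=\prod_j\rho(y_j)\,dy$, where $\rho\ge0$ is a narrow bump with $\rho(0)=1$. Put $w_\lambda=a\cos\lambda\psi$.

Locally, the event $E$ in (1) is $\{y_1>0,\ y_2\ge0\}$. Since $\int_0^\infty\rho(y)e^{i\omega y}dy=i/\omega+O(\omega^{-2})$,

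$$\int_Ew_\lambda\,du=\frac{c}{\alpha\beta\lambda^2}+O(\lambda^{-3}),\qquad c>0. \tag{4}$$

By (2), $\int w_\lambda=O(\lambda^{-r})$. Subtracting an $O(\lambda^{-r})$ multiple of $a$ makes this integral zero and preserves both (4) and the bound in (2). For a small fixed $c_1>0$ and all large $\lambda$, the function $p_\lambda=\varphi+c_1\lambda^{-s}w_\lambda$ then belongs to $\mathcal P_s$.

The values of $Q$ under $\varphi$ and $p_\lambda$ differ by at least $c_2\lambda^{-s-2}$. The outcomes of any one experiment differ by $O(\lambda^{-r})$ in total variation. Coupling the two runs step by step bounds the distance between $n$ adaptive experiments by $O(n\lambda^{-r})$. This is at most $1/2$ for $\lambda=Cn^{1/r}$ with $C$ large. Every estimator therefore has expected error at least $c_3n^{-(s+2)/r}$ under one of the two densities. Since $r$ is arbitrary, $Q$ is not learnable. □

Most of our counterexamples are *chains* of unary mechanisms $g_1,\dots,g_L$:

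$$v_1=x+u_1,\qquad v_{i+1}=g_i(v_i)+u_{i+1},\qquad y=v_{L+1}.$$

Call $x$ a *smooth setting* at $u^*$ if each $g_i$ is smooth near its input $v_i$. With $\sigma_i=g_i'(v_i)$,

$$N(x)=(\sigma_1\cdots\sigma_L,\ \sigma_2\cdots\sigma_L,\ \dots,\ \sigma_L,\ 1). \tag{5}$$

**Lemma 3** *For a chain with $L=2$, there is a dense set of points $u^*\in\mathbb R^3$, called generic, with the following property. Let $(x_z,x'_z)$, for $z$ in an interval, be pairs of smooth settings. Suppose that $N(x_z)$ and $N(x'_z)$ span planes that vary continuously, share a line, and are not all equal. Then, for some $z$, the query through $u^*$ is not learnable.*

The proof is in the Appendix. A piecewise affine chain has only finitely many gradients and needs a separate argument.

For such a chain, let $K_i$ be the finite set of values that $g_i$ takes at its kinks and on its flat pieces. Call $u^*$ *separated* if no signal leaving a mechanism $g_i$ with a value in $K_i$ reaches a later mechanism at a kink. Separated points form an open dense set, because the input of $g_j$ is $u_j$ plus a continuous function of the earlier coordinates.

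A *kink plane of $g_i$* is the span of

$$A_i=(\sigma_1\cdots\sigma_{i-1},\dots,\sigma_{i-1},1,0,\dots,0),\qquad D_i=(0,\dots,0,\sigma_{i+1}\cdots\sigma_L,\dots,\sigma_L,1).$$

Here the entry $1$ of $A_i$ is in position $i$, and $D_i$ begins with $i$ zeros. The slopes before stage $i$ are any nonzero slopes of the respective mechanisms. The slopes after it are those met, at $u^*$, by a signal leaving a kink of $g_i$.

**Lemma 4** *In a piecewise affine chain, let $u^*$ be separated and let $x,x'$ be smooth settings. If $N(x)$ and $N(x')$ span a plane that is not a kink plane, then the query through $u^*$ is neither identifiable nor learnable.*

**Proof of Lemma 4**
All signals are Lipschitz in $u$, uniformly in the setting. Take a small ball $B$ about $u^*$. For any setting, consider the first mechanism $g_i$, if there is one, whose input is at a kink or in a flat piece for some $u\in B$. Its output stays near the corresponding point of $K_i$ throughout $B$. By separation, each later mechanism stays on one affine piece. Each earlier one stays on a piece of nonzero slope.

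Thus the response on $B$ is either affine, with one of finitely many gradients, or a function of the orthogonal projection of $u$ on a kink plane. We obtain finitely many lines and kink planes $\Pi_1,\dots,\Pi_m$ such that every experiment, on $B$, depends only on the projection on one of them.

Choose $\zeta=\alpha N(x)+\beta N(x')$, with $\alpha\beta\neq0$, outside every $\Pi_j$. Choose $b_j\perp\Pi_j$ with $b_j\cdot\zeta=1$. With $a$ and $\psi$ as in Lemma 2, put

$$w=\operatorname{Re}\Big[(i\lambda)^{-m}\,\partial_{b_1}\cdots\partial_{b_m}\Big(\frac{a\,e^{i\lambda\psi}}{\prod_j\partial_{b_j}\psi}\Big)\Big].$$

For each $j$, $w$ is the $\partial_{b_j}$-derivative of a function compactly supported in $B$. It therefore integrates to zero against every bounded function of every experimental outcome.

On the other hand, $w=\operatorname{Re}[(a+\sum_{l=1}^m\lambda^{-l}a_l)e^{i\lambda\psi}]$ for fixed smooth $a_l$. Integrating by parts once in $y_1$ and once in $y_2$ shows that the terms with $a_l$ contribute $O(\lambda^{-3})$ to $\int_Ew$. By (4), $\int_Ew\ne0$ for large $\lambda$. For any $s$ and small $c>0$, the densities $\varphi$ and $\varphi+cw$ lie in $\mathcal P_s$, agree on all experiments, and disagree on $Q$. □

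Call a mechanism *selective* if at most one partial derivative is nonzero at each point near which it is smooth. The following facts are also proved in the Appendix.

**Lemma 5** *Let $\mathcal C$ be a modular class.*

(a) *Some two-argument member depends on both arguments.*

(b) *If all unary members are piecewise affine, so are all members. If all unary members are affine, $\mathcal C$ is linear.*

(c) *Let $G\in\mathcal C$ be selective, with $m\ge2$ arguments. There is a tame $T\subset\mathbb R^2$ with finite fibers $T_t=\{\tau:(\tau,t)\in T\}$ such that, for all but finitely many $t$, called regular,*

$$\{z:G(z)=t\}\subset\bigcup_{i=1}^m\{z:z_i\in T_t\}.$$

*At regular levels, $G$ is smooth with nonzero gradient at all points of the level set outside a set of dimension at most $m-2$.*

### 3.2 Single causes: Monotonicity or linearity

**Theorem 1** *Let $\mathcal C$ be a modular class. All simple queries are learnable in all networks over $\mathcal C$ if and only if $\mathcal C$ is monotone or linear.*

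The proof first shows that a decreasing mechanism and a nonlinear mechanism, however unrelated, can be combined into a response that reverses direction. It then places further hidden stages after that response.

**Lemma 6** *A modular class that is neither monotone nor linear has a unary member that is neither nondecreasing nor nonincreasing.*

**Proof of Lemma 6**
Suppose that $\mathcal C$ is not monotone, but each unary member is monotone in one direction or the other. We show that $\mathcal C$ is linear. Let $\mathcal S$ consist of the unary members $h$ that are smooth near $0$, with $h(0)=0$ and $h'(0)\ne0$. It is closed under composition and contains some $h_-$ with slope $\mu=h_-'(0)<0$.

*Step 1: A mechanism with two nonzero partial derivatives.* Take $F$ from Lemma 5(a), and suppose it is selective. An interval of its levels contain vertical segments, and an interval of its levels contain horizontal segments. Choose one segment of each kind, at distinct regular levels. The lines through them cross, so $F$ is not constant on both lines. One segment, at level $t$ say, therefore extends to a maximal segment with an endpoint $P$.

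Just beyond $P$ on that line, $F-t$ has a constant nonzero sign, say positive. By Lemma 5(c), $F-t$ has a constant sign on each of the four open quadrants near $P$. It is positive on the two quadrants that adjoin the continuation of the segment. It changes sign across the segment, so it is positive on a third quadrant. Two of these three are opposite. Hence one of

$$x\mapsto F(P+(x,x)),\qquad x\mapsto F(P+(x,h_-(x)))$$

has a strict local extremum at $0$, a contradiction.

We may thus assume that $F(0,0)=0$ and that $F$ is smooth near the origin with both partial derivatives nonzero. The mechanism $\Phi(x,y)=F(F(0,x),F(y,0))$ then has equal partial derivatives $c\ne0$ there.

*Step 2: Ratios of slopes are dense.* Let $\Gamma$ be the multiplicative group of ratios $h_1'(0)/h_2'(0)$ with $h_1,h_2\in\mathcal S$. It contains $c$ and $\mu$. The slope of $\Phi(h_1,h_2)$ at $0$ is $c(h_1'(0)+h_2'(0))$. Passing to common denominators shows that $\Gamma\cup\{0\}$ is closed under addition. So $\Gamma$ contains the positive rationals and their multiples by $\mu$, and is dense in $\mathbb R$.

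*Step 3: A differential equation.* We claim that, for a single constant $\kappa$, every unary member satisfies

$$h''=\kappa\,h'(1-h') \tag{6}$$

wherever it is smooth. If all unary members are piecewise affine, take $\kappa=0$.

Otherwise the slopes in $\mathcal S$ fill an interval, so $\Gamma=\mathbb R\setminus\{0\}$, and two members of $\mathcal S$ have opposite slopes. Substituting them into $\Phi$ gives a mechanism $\Psi$ with gradient $(c',-c')\neq0$ at the origin. If $h_1,h_2\in\mathcal S$ have the same slope $\sigma$, then $\Psi(h_1,h_2)$ has zero derivative at $0$. Being monotone, it has zero second derivative too:

$$\sigma^2(\Psi_{xx}+2\Psi_{xy}+\Psi_{yy})(0,0)+c'\big(h_1''(0)-h_2''(0)\big)=0.$$

Taking both $h_i$ to be the identity shows that the first term vanishes. Thus $h''(0)=\chi(h'(0))$ on $\mathcal S$, for some function $\chi$. Since $h\circ h_-$ and $h_-\circ h$ have the same slope,

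$$\chi(\sigma)\mu^2+\sigma\chi(\mu)=\chi(\mu)\sigma^2+\mu\chi(\sigma).$$

As $\mu^2\ne\mu$, this gives $\chi(\sigma)=\kappa\sigma(1-\sigma)$. Translation yields (6) where $h'\ne0$. Where $h'=0$, monotonicity gives $h''=0$.

*Step 4: No exceptional points.* On each smooth piece, (6) gives

$$h'\equiv0\qquad\text{or}\qquad h'(x)=\frac1{1+Ce^{-\kappa x}}. \tag{7}$$

A pole of (7) is not integrable, so continuity of $h$ forces $h'$ to have finite one-sided limits everywhere. Suppose they differ at some point, which we move to the origin. By Step 2, choose $h_1,h_2\in\mathcal S$ with $-h_2'(0)/h_1'(0)$ strictly between them. Then $\Phi(h_1\circ h,h_2)$ has one-sided derivatives of opposite signs, a contradiction.

Hence $h'$ is continuous and (6) holds on all of $\mathbb R$. If $\kappa\ne0$, the solutions (7) without poles take values in $[0,1]$, which excludes $h_-$. So $\kappa=0$, and Lemma 5(b) makes $\mathcal C$ linear. □

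**Proof of Theorem 1**
Sufficiency is Lemma 1. For necessity, suppose $\mathcal C$ is neither monotone nor linear, and take $h$ from Lemma 6. There is an open interval $J$ of levels on which $h$ has smooth inverse branches $v^+(z)$ and $v^-(z)$, with $h'(v^+)>0>h'(v^-)$. We use chains with $g_1=h$ and the settings

$$x_z=v^+(z)-u_1^*,\qquad x_z'=v^-(z)-u_1^*.$$

They give equal outcomes at $u^*$, so the query through $u^*$ is simple. Below, $e_i$ is the $i$th coordinate vector.

*Case 1: Some unary member $g$ is not piecewise affine.* On some open interval $I$, $g$ is smooth and $g'g''\neq0$. Take $L=2$ and $g_2=g$. Shrink $J$ and choose a generic $u^*$ with $J+u_2^*\subset I$. By (5), the two gradients span the plane generated by $e_1$ and $(0,g'(z+u_2^*),1)$. These planes share the line through $e_1$ and vary with $z$, so Lemma 3 applies.

*Case 2: All unary members are piecewise affine.* For each $\delta\ne0$ there is a nonempty open set of points $p$ with

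$$h'(p)\ne0,\qquad h'(p+\delta)\ne h'(p). \tag{8}$$

Otherwise every nonzero slope would persist along progressions $p+j\delta$, $j\ge0$, that avoid the kinks. The last piece of $h$ in the direction of $\delta$ would then have both a positive and a negative slope.

Let $z_1,\dots,z_m$ be the values of $h$ at its kinks. Take $L=m+1$ and all $g_i=h$. Let $G_j$ map the output of $g_1$ to that of $g_j$, with $G_1$ the identity. We choose $u_2,\dots,u_{m+1}$ in turn, keeping $G_j$ affine and nonconstant on $J$.

At stage $j$, pick $z\in J$ with $\delta=G_j(z_j)-G_j(z)\ne0$. Choose $u_{j+1}$ so that $p=G_j(z)+u_{j+1}$ satisfies (8) and no $G_j(z_l)+u_{j+1}$ is a kink. Then shrink $J$ about $z$ so that its image lies in one piece of $g_{j+1}$.

Finally fix $z\in J$. The signal from $z$ meets only nonzero slopes, and its sequence of slopes differs from that of each $z_j$. These conditions are open, so they hold at some separated $u^*$.

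Let $D(z)$ be the vector $D_1$ formed from the slopes met by $z$. The two gradients span the plane generated by $e_1$ and $D(z)$. The ratios of successive nonzero entries of $D(z)$ recover the slopes, so $D(z)\ne D(z_j)$ for every $j$. The plane is therefore not a kink plane of $g_1$. For $i\ge2$, no kink plane of $g_i$ contains $e_1$, as its last and $i$th coordinates show. Lemma 4 applies. □

### 3.3 Graded outcomes: Sums, maxima and minima

A plaintiff may claim that an injury was severe and would otherwise have been mild. Such a claim involves two thresholds, and most monotone classes can no longer support it.

**Theorem 2** *Let $\mathcal C$ be a modular class. All graded queries are learnable in all networks over $\mathcal C$ if and only if $\mathcal C$ is linear, max-plus or min-plus.*

We prove a stronger statement, which requires only nearby thresholds and will be used again in Section 3.4.

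**Lemma 7** *Let $\mathcal C$ be monotone and not linear. Suppose that, for some $\varepsilon>0$, every query with $|t-t'|<\varepsilon$ is learnable in every chain over $\mathcal C$. Then $\mathcal C$ is max-plus or min-plus.*

**Proof of Lemma 7**

*Step 1: Unary members are piecewise affine.* Suppose instead that $g$ is smooth with $g'>0$ and $g''\ne0$ on an open interval $I$. Put $M=1/g'$ on $I$. Let $\Omega$ be the open set of points near which $g$ is smooth with positive derivative, and let $p\in\overline\Omega$.

Given $b_0$ with $g(p)+b_0\in I$, choose a small open interval $J\ni p$. For all $b$ near $b_0$, we have $g(J)+b\subset I$, and $g(g(v)+b)$ varies by less than $\varepsilon$ on $J$. Consider the chain $g_1=g_2=g$ at a generic $u^*$ with $u_2^*=b$ near $b_0$. At a smooth setting with $v=x+u_1^*\in J$, the gradient is proportional to $(g'(v),1,M(g(v)+b))$. Planes spanned by two gradients thus correspond to lines through two of the points

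$$\gamma(v)=\big(g'(v),\ M(g(v)+b)\big).$$

On an interval $J'\subset J\cap\Omega$, the second coordinate of $\gamma$ is strictly monotone. Fix a smooth point $v_0\in J$. By Lemma 3 and the hypothesis, the line from $\gamma(v_0)$ to $\gamma(v)$ is locally constant in $v\in J'$, wherever the two points differ. Taking $v_0\in J'$ shows that part of $\gamma(J')$ is a straight segment. Every other $\gamma(v_0)$ must then lie on the line of that segment. So there are constants $A,B$ with

$$g'(v)=A+B\,M(g(v)+b) \tag{9}$$

at all smooth points of $J$.

The right side is a smooth function of $g(v)$. Since $g$ is continuous, it solves (9), and is smooth, on all of $J$. If $g'(p)=0$, uniqueness of solutions makes $g$ constant near $p$, contrary to $p\in\overline\Omega$. Hence $\Omega$ is closed, and $\Omega=\mathbb R$.

Put $S=g'\circ g^{-1}$. Equation (9) reads $S(z)=A+BM(z+b)$ near $z=g(p)$. Differentiating twice and letting $b\to b_0$ gives

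$$S''(z)M'(y)=S'(z)M''(y)\qquad(z\in g(\mathbb R),\ y\in I).$$

Now $M'=-g''/g'^2$ and $S'\circ g=g''/g'$ are nonzero on $I$. Therefore $M''=-\kappa M'$ and $S''=-\kappa S'$ for one constant $\kappa$. Integrating,

$$g''=c_1g'-\kappa g'^2\ \text{ on }\mathbb R,\qquad g''=\kappa g'-c_2g'^2\ \text{ on }I.$$

Since $g'$ is not constant on $I$, we get $c_1=c_2=\kappa\ne0$. Thus $g$ satisfies (6) on $\mathbb R$. By (7), $g'$ is strictly monotone, $0<g'<1$, and all derivatives of $g'$ are bounded.

In the chain $y=g(x+u_1)+u_2$, the direction $\zeta=(-1,1)$ is now hidden. Indeed, the field $(1,-g'(x+u_1))$ annihilates the response and has inner product at most $-1$ with $\zeta$. After normalization it satisfies (3), with bounds uniform in $x$. Two distinct nearby settings have independent gradients, neither parallel to $\zeta$. Lemma 2 contradicts the hypothesis.

*Step 2: All kinks are flat on the same side.* For $L=2$, each kink plane either contains $e_1$ or is spanned by $e_3$ and $(\sigma_1,1,0)$ with $\sigma_1\ne0$.

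Suppose $g$ has a kink at $p$ with positive slopes $\sigma\neq\sigma'$. Take $g_1=g_2=g$, inputs $v_1=p\pm\eta$ with $\eta$ small, and a separated $u^*$ with $u_2^*$ sufficiently near $p-g(p)$. The gradients are $(\sigma^2,\sigma,1)$ and $(\sigma'^2,\sigma',1)$. Their plane contains neither $e_1$ nor $e_3$.

Suppose next that $g_1$ is flat to the left of a kink $p$, and $g_2$ is flat to the right of a kink $q$. Take $v_1=p\pm\eta$ and a separated $u^*$ with $u_2^*$ slightly below $q-g_1(p)$. The gradients are $(0,\sigma,1)$, with $\sigma>0$, and $(0,0,1)$. Their plane is again not a kink plane.

In both cases the thresholds can be made arbitrarily close, so Lemma 4 contradicts the hypothesis. Hence all kinks of unary members are flat on the left, or all are flat on the right. The two cases are exchanged by $g(x)\mapsto-g(-x)$, and we treat the first. Every unary member is then affine or has the form $\max(c,\sigma x+a)$. It is convex and has at most one positive slope.

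*Step 3: The form of the mechanisms.* By Lemma 5(b), all members are piecewise affine, and $\mathcal C$ contains $h(x)=\sigma\max(0,x)$ for some $\sigma>0$. If a member $F$ had two positive partial derivatives near the origin, $F(x,h(x))$ would have two positive slopes. So each affine piece of each member involves at most one variable.

Every member $G$ is convex. To see this, subdivide space by the hyperplanes on which two of its pieces agree. Across a facet, the gradient jumps in the normal direction. Some coordinate line crosses the facet transversally, and convexity on that line fixes the sign of the jump. So $G$ is convex on generic lines, and by continuity on all lines.

Thus $G$ is the maximum of its pieces. Two distinct pieces involving the same variable would both appear when the other variables are fixed low enough, giving two positive slopes. Therefore

$$G(x)=\max\Big(c,\ \max_{i\in I}(\sigma_ix_i+a_i)\Big),\qquad\sigma_i>0,\quad c\ge-\infty.$$

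Take $F$ from Lemma 5(a), with slopes $\sigma_1,\sigma_2$, and any unary member $h$ with positive slope $\sigma$. If $\sigma\sigma_1\ne\sigma_2$, choose $b$ so that the two rising lines in $F(h(x),x+b)$ cross above its constant term. This again gives two positive slopes. So $\sigma\sigma_1=\sigma_2$ for all such $h$, including the identity, and hence $\sigma=1$. Each $\sigma_i$ of each $G$ is a slope of a unary member, so $\mathcal C$ is max-plus. □

**Proof of Theorem 2**
Sufficiency is Lemma 1. Conversely, graded queries include simple ones, so $\mathcal C$ is linear or monotone by Theorem 1. If it is not linear, apply Lemma 7. □

### 3.4 Compound causes: Noisy-MAX and Noisy-MIN

Replacing one drug by another raises one dose and lowers the other. Monotonicity does not order the two outcomes.

**Theorem 3** *Let $\mathcal C$ be a modular class. All compound queries are learnable in all networks over $\mathcal C$ if and only if $\mathcal C$ is linear, Noisy-MAX or Noisy-MIN.*

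Thus the graded versions of Pearl's disjunctive and conjunctive examples are the only nonlinear possibilities, and they cannot be freely mixed across unobserved mediators.

**Proof of Theorem 3**
Sufficiency is Lemma 1. For necessity, Theorem 1 lets us assume that $\mathcal C$ is monotone and not linear.

*Step 1: All members are selective.* Otherwise some $F$ with $F(0,0)=0$ is smooth near the origin with two positive partial derivatives. By the implicit function theorem and monotonicity, there are $\varepsilon>0$ and values $b(\delta)$, for $|\delta|<\varepsilon$, such that $F(z,b(\delta))>0$ exactly when $z>\delta$.

Take a chain with output $Z$ and a query with $|t-t'|<\varepsilon$. Add a second cause and the outcome $Y=F(Z-t,X_2)$. The original query equals the compound query with threshold $0$ and settings $(x,b(0))$ and $(x',b(t'-t))$. Each experiment on the new network can be simulated by one on the chain, so the original query is learnable. By Lemma 7, $\mathcal C$ is max-plus or min-plus. Then $F$ is selective, a contradiction.

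*Step 2: An AND corner and an OR corner.* Suppose $\mathcal C$ is neither Noisy-MAX nor Noisy-MIN. Some member $A$ satisfies $A(z\vee z')>t>\max(A(z),A(z'))$ at a regular level $t$. The hyperplanes of Lemma 5(c) divide space into open boxes, ordered coordinatewise, on each of which $A-t$ has constant sign. Perturb $z$ and $z'$ off these hyperplanes.

Among the positive boxes at or below that of $z\vee z'$, take a minimal one. At least two of its coordinate intervals are not the lowest, since otherwise it would lie at or below the box of $z$ or that of $z'$. Fix the other coordinates inside this box, and translate its lower corner in these two coordinates to the origin. We obtain a two-argument member, again called $A$, that vanishes at the origin and nearby satisfies

$$A(z_1,z_2)>0\iff z_1>0\text{ and }z_2>0.$$

The dual argument gives a member $O$ that, near the origin, is negative on the open lower left quadrant and positive on the other three open quadrants. By continuity and monotonicity, $O(0,0)=0$ and, nearby,

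$$O(z_1,z_2)>0\iff z_1>0\text{ or }z_2>0.$$

Put $G(z)=A(O(z_1,z_2),O(z_3,z_4))$. On some cube $|z_i|<\delta$,

$$G(z)>0\iff(z_1>0\text{ or }z_2>0)\text{ and }(z_3>0\text{ or }z_4>0). \tag{10}$$

*Step 3: Two indistinguishable populations.* Consider the network

$$Y=G(X_1+U_1,\ X_2+U_2,\ X_1+U_3,\ X_2+U_4).$$

Apply Lemma 5(c) to $G$. Let $R$ be the set of $u$ for which some $(x_1,x_2,t)$ puts all four arguments of $G$ in $T_t$. Since the fibers $T_t$ are finite, $R$ is tame of dimension at most three. Choose an open cube $B$, with center $u^*$, that avoids $R$ and lies in

$$\{0<u_3-u_1<\delta/2,\quad 0<u_2-u_4<\delta/2\}.$$

Put $w(u)=\prod_{i=1}^4\rho(u_i-u_i^*)$, where $\rho$ is smooth and odd, $c_0=\int_{-\infty}^0\rho\ne0$, and $w$ is supported in $B$.

For each $x$ and $t$, some argument of $G$ avoids $T_t$ throughout $B$. Otherwise we could choose the four coordinates separately and obtain a point of $B\cap R$. For regular $t$, the event $Y_x>t$ therefore does not depend on the corresponding $u_i$ within $B$, up to a null set. So $w$ integrates to zero over this event. The densities $\varphi$ and $\varphi+cw$ thus give the same law to every $Y_x$.

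Now take $x=-(u_1^*,u_2^*)$ and $x'=-(u_3^*,u_4^*)$. By (10), on $B$ the event $\{Y_x>0,\ Y_{x'}\le0\}$ is

$$\{u_1>u_1^*\text{ or }u_2>u_2^*\}\cap\{u_3\le u_3^*,\ u_4\le u_4^*\}.$$

The integral of $w$ over it is $-c_0^4\ne0$. For any $s$, both densities lie in $\mathcal P_s$ when $c$ is small. This compound query is neither identifiable nor learnable. □

Combining the three theorems with Lemma 1 gives a gap in the attainable rates.

**Corollary 1** *Fix a modular class and one of the three kinds of query. Either every such query, in every network, is estimable at rate $n^{-1/2}$ uniformly over all populations, or some fixed query in some fixed network admits no polynomial rate on any $\mathcal P_s$.*

**Corollary 2** *For modular classes of piecewise affine mechanisms, Theorems 1–3 also hold with "identifiable" in place of "learnable."*

**Proof of Corollary 2**
For such classes the necessity proofs use only two obstructions, Lemma 4 and Step 3 above. Both give exact nonidentification. The reduction in Step 1 preserves identifiability, and Lemma 1 gives sufficiency. □

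## 4 Examples and Applications

### 4.1 Example-1: A two-stage response to a dose

Suppose harm grows with the distance from an individual's optimal dose, so that $Y=|X+U_1|+U_2$. This model is neither monotone nor linear. Nevertheless,

$$P(Y_x\le t)=P(U_2+U_1\le t-x,\ U_2-U_1\le t+x),$$

so experiments determine the law of $U$. By Corollary 2, this cannot remain true in all networks built from the same mechanism. One more stage already destroys it:

$$Y=\big||X+U_1|+U_2\big|+U_3 .$$

Table 2 lists two populations, each with four equally likely types.

| Population I: $u$ | $Y_{-21}$ | $Y_{19}$ | Population II: $u$ | $Y_{-21}$ | $Y_{19}$ |
|---|---|---|---|---|---|
| $(0,-10,0)$ | 11 | 9 | $(1,-9,0)$ | 11 | 11 |
| $(1,-8,1)$ | 13 | 13 | $(0,-9,1)$ | 13 | 11 |
| $(2,-10,0)$ | 9 | 11 | $(1,-11,0)$ | 9 | 9 |
| $(1,-10,1)$ | 11 | 11 | $(2,-9,1)$ | 11 | 13 |

Table 2: Two populations that agree at every dose.

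For these types, the response depends on $u$ only through

- $(u_2-u_1,\ u_3)$ when $x\le-2$;
- $(u_1,\ u_3-u_2)$ when $-2\le x\le0$;
- $(u_1+u_2,\ u_3)$ when $x\ge0$.

Each pair has the same distribution in the two populations, so no experiment distinguishes them. Let injury mean $Y>12$, and compare the dose $-21$ with the alternative $19$. Then $PN=0$ in Population I and $PN=1$ in Population II.

### 4.2 Example-2: Excitatory and inhibitory links

Consider the class generated by sums with positive weights and the logistic function. It is monotone, so all simple queries are learnable. It is not linear, Noisy-MAX or Noisy-MIN, so some comparison of two treatment combinations is not learnable.

If the inhibitory mechanism $x-y$ is added, Theorem 1 shows that some simple query is no longer learnable. The same happens when the interaction $xy$ is added to a linear class.

### 4.3 Example-3: Identification without learnability

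Consider the class generated by the soft maximum $\log(e^x+e^y)$. Every response satisfies

$$e^{Y_x}=B+\sum_iA_ie^{x_i},\qquad A_i,B\ge0,$$

with coefficients that depend on $u$. The expectations $E\exp(-\lambda e^{Y_x})$, for $\lambda>0$, give the Laplace transform of $(B,A)$ on the open positive orthant. Hence every query is identifiable.

Yet Theorem 3 shows that some compound query has no polynomial rate. The restriction to piecewise affine mechanisms in Corollary 2 therefore cannot be dropped for compound or graded queries.

## 5 Conclusion

For continuous tame mechanisms, we have determined all modular assumptions under which probabilities of causation can be learned at a polynomial rate. Monotonicity and linearity are the only ones for a single cause. Comparisons of treatment combinations leave sums, Noisy-MAX and Noisy-MIN, and questions about the degree of an effect leave linear, max-plus and min-plus mechanisms.

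The theorems concern guarantees across all networks over a class. A particular network outside the lists may still be identified, as Example-1 shows. We have not treated discontinuous mechanisms, classes that exclude translations, observed mediators, or independent disturbances. Nor do we know whether Theorem 1 remains true for bare identifiability beyond the piecewise affine case.

## A APPENDIX: Consequences of tameness

### A.1 Almost every direction is hidden

Estimate (2) must hold uniformly as the setting approaches infinity or a singularity of a mechanism. The following observation supplies that uniformity.

**Lemma 8** *Let $W(\theta,u)$ be bounded, smooth and tame on $(0,2\delta)\times D$, with $D$ open. For each $r$, every ball in $D$ contains a ball on which the $u$-derivatives of $W$ up to order $r$ are bounded uniformly in $0<\theta\le\delta$.*

**Proof of Lemma 8**
By induction it suffices to treat one derivative $\partial_iW$ of a scalar function. Its limit as $\theta\to0$ exists in $[-\infty,\infty]$ at each $u$.

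Suppose the limit is $+\infty$ on a ball. By cell decomposition, on a smaller ball $\partial_iW\ge0$ for all $\theta$ below a common bound. Fatou's lemma along a segment in direction $e_i$ then contradicts the boundedness of $W$. The same holds for $-\infty$.

The limit is thus finite outside a nowhere dense set. There, $\sup_{0<\theta\le\delta}|\partial_iW(\theta,u)|$ is a finite tame function of $u$. It is continuous, and hence bounded, on a suitable smaller ball. □

**Proof of Lemma 3**
We show that, for a dense set of $u^*$, almost every $\zeta\in\mathbb R^3$ is hidden. This suffices. The planes in the lemma fill a set of positive measure, while the multiples of the vectors $N(x)$ form a tame set of dimension at most two. Some plane therefore contains a hidden $\alpha N(x_z)+\beta N(x'_z)$ with $\alpha\beta\ne0$, and Lemma 2 applies.

The response has the form $f_0(x,u_1,u_2)+u_3$. Apply cell decomposition to $f_0$, with $x$ as the last coordinate. Every ball in $\mathbb R^3$ contains a ball $D$ over which $f$ is smooth off the graphs of smooth functions $\xi_1<\dots<\xi_l$ of $(u_1,u_2)$. Shrinking $D$, we may assume that these functions are bounded and uniformly separated, and that each is constant or has nowhere vanishing gradient.

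For small $\theta>0$, consider the $2l+2$ smooth families

$$F(\theta,u)=f(\xi_j(u)\pm\theta,\ u),\qquad F(\theta,u)=f(\pm1/\theta,\ u).$$

For a family attached to a nonconstant $\xi_j$, put $\eta=\xi_j$. For the others, put $\eta=u_1$. Since $\partial\eta/\partial u_3=0$ and $\partial F/\partial u_3=1$, the unit field

$$W(\theta,u)=\frac{\nabla\eta\times\nabla_uF}{|\nabla\eta\times\nabla_uF|}$$

is well defined. It is tame, and it annihilates both $\eta$ and $F(\theta,\cdot)$.

By Lemma 8 and Baire's theorem, we can choose $u^*\in D$ such that, for every $r$, all these fields have uniformly bounded derivatives up to order $r$ on some ball about $u^*$. Each $W(\theta,u^*)$ converges to a unit vector $W_0$ as $\theta\to0$.

Discard the vectors $\zeta$ that lie in one of the finitely many planes $W_0^\perp$, or are parallel to $N(x)$ for some $x\notin\{\xi_j(u^*)\}$. They form a null set. Fix any other $\zeta$, a function $\psi$ with $\nabla\psi(u^*)=\zeta$, and $r\ge1$.

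The bounds on first derivatives give $\delta_1>0$ and a ball $B$ about $u^*$ on which $|W\cdot\nabla\psi|$ is bounded away from zero for $\theta<2\delta_1$. The fields $V_\theta=W/(W\cdot\nabla\psi)$ then have uniformly bounded derivatives up to order $r$. Shrink $B$ so that $|\xi_j-\xi_j(u^*)|<\delta_1/2$ on its closure. There are three kinds of setting.

1. Suppose $|x|>1/\delta_1$, or $x$ is within $\delta_1$ of a constant $\xi_j$. Then $f(x,\cdot)=F(\theta,\cdot)$ for one of the families, and $V_\theta$ satisfies (3). The setting $x=\xi_j$ itself follows by continuity of $f$ and $H$.

2. Suppose $|x-\xi_j(u^*)|<\delta_1$ with $\xi_j$ nonconstant. Use $\xi_j$ as a local coordinate. On each slice $\xi_j=c\ne x$, the response equals $F(|x-c|,\cdot)$ for one of the two families attached to $\xi_j$. The field $V_{|x-c|}$ is tangent to the slice and satisfies (3) there. Integration by parts within the slice gives a bound uniform in $x$ and $c$. Integrating over $c$ gives (2).

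3. The remaining settings form a compact set $K$, and $f$ is smooth near $K\times\overline B$. Let $P_x$ be the orthogonal projection on $(\nabla_uf(x,u))^\perp$. At $u^*$ we have $P_x\nabla\psi\ne0$ for all $x\in K$. After shrinking $B$ once more, the fields $P_x\nabla\psi/|P_x\nabla\psi|^2$ satisfy (3) with uniform bounds.

Hence $\zeta$ is hidden at $u^*$. □

### A.2 Restrictions and level sets

**Proof of Lemma 5**

(a) Let $G$ depend on at least two arguments, and suppose each restriction to two arguments depends on at most one. Take a line, parallel to axis $i$, on which $G$ is not constant. Each axis-parallel plane through this line gives a restriction that depends on $z_i$ alone. Moving the line along any other axis therefore leaves the restriction to the line unchanged. Repeating this shows that $G$ depends on $z_i$ alone, a contradiction.

(b) The restrictions of a member to lines with direction $e_i$ or $e_i+e_j$ are unary members. If these are piecewise affine, the Hessian vanishes on each open cell where the member is smooth. The member is then affine on each such cell, and by continuity it agrees everywhere with one of finitely many affine functions. If the unary members are affine, every member is affine in each argument separately. It is then a polynomial with zero Hessian, and so is affine.

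(c) Take a cell decomposition such that, on each open cell, $G$ is smooth and each partial derivative has constant sign. Let $\Omega$ be the union of the open cells with nonzero gradient, and put

$$T=\{(z_i,G(z)):\ z\in\Omega,\ 1\le i\le m,\ \partial_iG(z)\ne0\}.$$

Locally on $\Omega$, $G$ is a strictly monotone function of one coordinate. Each $T_t$ is therefore countable, and hence finite.

Discard three finite sets of levels:

- the values of $G$ on the other open cells;
- the levels that meet the union of the lower-dimensional cells in dimension $m-1$;
- the local extreme values of $G$.

The second set is finite by the fiber dimension formula. The third is tame, and it is countable because each of its elements is the maximum or minimum of $G$ on a rational ball.

For any remaining $t$, the part of the level set outside $\Omega$ has dimension at most $m-2$. Every ball about a point of the level set contains both signs of $G-t$. The level set therefore disconnects the ball, and so meets $\Omega$ inside it. Thus the points of $\Omega$ are dense in the level set. They lie in the closed set $\bigcup_i\{z_i\in T_t\}$, and hence so does the whole level set. □
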